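\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal V}
\newcommand{\indi}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\title{\bf Main Effects and Class Imbalance Expose Interactions: Linear-Time Screening in Generalized Linear Models with Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without a hierarchy assumption, interactions in a generalized linear model (GLM) are usually screened by visiting every pair of the $p$ features. Variance-based shortcuts exist for continuous responses, but the variance of a binary response is determined by its mean. We study when the scan can nevertheless be avoided. The features are Gaussian, with an unknown covariance whose smallest eigenvalue is bounded below. The linear predictor is an arbitrary quadratic polynomial in $s$ features with bounded mean square. We give an algorithm that runs in time $\mathrm{poly}(s)\,np$ on $n$ observations. In logistic regression it retains every interaction larger than $\mathrm{poly}(s)(\log p/n)^{1/4}$ if the main effects have constant total size, even when they are unrelated to the interactions. For Poisson, ordinal and other standard non-binary responses, no main effects are needed. A constant class imbalance can also replace the main effects, with exponent $1/8$. Unless the light bulb problem has a nearly linear-time algorithm, both exponents are optimal, and no positive exponent is attainable for balanced classes without main effects. The key tool is a uniqueness theorem for L\'evy exponents with completely monotone jumps. The exponent $1/4$ extends to interactions of any fixed order if one feature enters only through a main effect of constant size. The polynomials in $s$ are not explicit.
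\end{abstract}

\noindent\textbf{\small Keywords:} {\small interaction screening, generalized linear models, class imbalance, computational thresholds}

\section{Introduction}

A regression on $p$ features has about $p^2/2$ candidate pairwise interactions. When $p$ is large, even one visit to each candidate is expensive. There are three main ways of dealing with this cost:
\begin{itemize}
\item Hierarchical methods consider only interactions whose features have main effects \citep{bien,hao}.
\item All-pairs methods drop this assumption and make each visit cheap. Reluctant interaction modeling fits the main effects and then scores each pair once. It was proposed for linear models by \citet{yu} and developed for GLMs by \citet{lu}, whose \texttt{sprinter} algorithm costs order $np^2$. Fast correlation search can lower the exponent of $p$, though not to one \citep{valiant,karppa,thanei}.
\item Feature-by-feature methods use the fact that an interaction changes the conditional variance of the response \citep{andoni,jiang,fan}. For instance, in linear models with independent Gaussian features, \citet{fan} find interactions of size $n^{-\kappa}$, $\kappa<1/4$, in time linear in $p$.
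\end{itemize}
The third approach is both fast and free of hierarchy. Two obstacles stand in the way of using it for the GLMs of \citet{lu}:
\begin{enumerate}
\item A binary response has no variance signal separate from its mean. \citet{zhang} observed that a latent interaction can still create a non-additive marginal effect through the link, and based a test on it. However, other terms of the model can cancel this effect. General screening theorems avoid the issue by assuming that each relevant feature has a large enough marginal or conditional signal.
\item The available complexity theory does not quantify such cancellations uniformly over models. \citet{joshi} determine the exponent of $p$ for a fixed sparse model with independent features, in terms of which feature sets are detectable, with constants that depend on the model. \citet{kalai} and \citet{cornacchia} remove cancellations by randomly perturbing the design.
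\end{enumerate}

We ask which GLMs allow hierarchy-free screening in time linear in $p$, and how strong an interaction must be for this. We treat correlated Gaussian features, with smallest eigenvalue bounded below, and sparse predictors of bounded mean square. We make no genericity assumption on the coefficients. Following \citet{lu}, we write signal strengths as $n^{-\kappa}$. Table \ref{tab:main} gives the answer.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Class of models & $\kappa^\ast$\\
\hline
Gaussian, Poisson, negative binomial, gamma, binomial ($\ge2$ trials), ordinal & $1/4$\\
Logistic, total size of the main effects bounded below & $1/4$\\
Logistic, $\Prob(Y=1)$ bounded away from $1/2$ & $1/8$\\
Logistic, unrestricted & $0$\\
\hline
\end{tabular}
\caption{Thresholds under Condition \ref{cond:design}, when the sparsity and $\log p$ are $n^{o(1)}$. For $\kappa<\kappa^\ast$, all interactions of size at least $n^{-\kappa}$ are retained in time linear in $p$. For $\kappa>\kappa^\ast$, the class contains models that are at least as hard as noisy parity.}
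\label{tab:main}
\end{table}

The second row gives a new reason to fit main effects first. Hierarchy asks for a parent main effect for each interaction, whereas here one main effect anywhere in the model exposes all of them. Our contributions are as follows:
\begin{enumerate}
\item In Section \ref{sec:proposal} we show that, in the first three rows, any omitted signal can be seen by examining one further feature, with a loss that is polynomial in the sparsity. The proof rests on a uniqueness theorem that is, to our knowledge, new.
\item In Section \ref{sec:alg} we turn this into an algorithm that never enumerates pairs and does not need to know the covariance.
\item In Section \ref{sec:theory} we prove the upper and lower bounds of Table \ref{tab:main}. We also treat higher-order interactions, a direction raised by \citet{lu}, assuming that one feature enters only through a main effect of constant size.
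\end{enumerate}

\section{Our proposal}\label{sec:proposal}

We observe $n$ independent copies of $(X,Y)$, with $X\in\real^p$ and $p\ge2$. The law of $Y$ given $X$ depends only on
\[
\theta=\theta(X)=\mu^\ast+X^T\beta^\ast+\sum_{j\le k}\gamma^\ast_{jk}X_jX_k .
\]
As in \citet{lu}, squares count as interactions. We write $\|F\|=(\E F^2)^{1/2}$ and $\sigma(t)=1/(1+e^{-t})$, and $H_k$ is the monic Hermite polynomial of degree $k$.

\begin{condition}\label{cond:design}
$X\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\lambda>0$. The predictor $\theta$ involves only a set $S$ of at most $s$ features, and $\|\theta\|\le R$.
\end{condition}

There is no bound on the largest eigenvalue of $\Sigma$. Call a distribution function $\psi$ \emph{regular} if it has a continuous positive density and its characteristic function is $O(e^{-c|\omega|})$ for some $c>0$. Such a $\psi$ is analytic and has bounded derivatives of every order. The function $\sigma$ is regular.

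Call the response \emph{graded} if there are two indicators $U_i=\indi\{Y\ge y_i\}$ with $\E[U_i|X]=\psi_i(\theta)$, where $\psi_1>\psi_2$ are regular and $\psi_1''/\psi_1'\ne\psi_2''/\psi_2'$ everywhere. The six families in the first row of Table \ref{tab:main} are graded (Appendix \ref{app:families}). Put $\mathcal U=\{U_1,U_2\}$ for a graded response and $\mathcal U=\{Y\}$ for logistic regression.

\begin{condition}\label{cond:cases}
For a constant $\rho>0$, one of the following holds:
\begin{enumerate}
\item[(i)] the response is graded;
\item[(ii)] the model is logistic and $\|X^T\beta^\ast\|\ge\rho$;
\item[(iii)] the model is logistic, $|\E Y-1/2|\ge\rho$ and $\sd(\theta)\ge\rho$;
\item[(iv)] the model is logistic and $|\E Y-1/2|\ge\rho$.
\end{enumerate}
Set $k_\ast=2$ in cases (i)--(iii) and $k_\ast=4$ in case (iv).
\end{condition}

Positive constants $c,C$ may change from line to line. They depend only on $\lambda$, $R$, $\rho$, the response family with its nuisance parameters, and the degrees of the polynomials involved.

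\subsection{Exposure of the omitted signal}

Suppose that a set $T\subseteq[p]=\{1,\dots,p\}$ of features has been selected. The omitted signal has size
\[
\eps(T)=\|\theta-\E[\theta|X_T]\| .
\]
For $j\notin T$, let $W_j$ be $X_j-\E[X_j|X_T]$ scaled to unit variance. Given an integer $D$, define the \emph{exposure}
\[
V(T)=\max\big|\E[U\,Q(X_T)\,H_k(W_j)]\big| .
\]
The maximum is over $U\in\mathcal U$, $j\notin T$, $1\le k\le D$, and polynomials $Q$ of degree at most $D$ with $\|Q(X_T)\|\le1$. We set $V([p])=0$. Each expectation involves only one unselected feature.

\begin{thm}\label{thm:exposure}
Under Conditions \ref{cond:design} and \ref{cond:cases} there are constants $D_0,c,C$ such that, for $D\ge D_0$ and every $T\subseteq[p]$,
\[
V(T)\ge c\,s^{-C}\eps(T)^{k_\ast}.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:exposure}.\end{proof}

\subsection{A uniqueness theorem}

The hardest case of Theorem \ref{thm:exposure} is an imbalanced model with many small interactions and no main effects. If $\theta$ varies in the direction of $X_j$, then $\E[Y|X_j=u]$ tends to $0$, $1/2$ or $1$ as $u\to\infty$. It therefore cannot equal $\E Y$ for all $u$. But this argument uses values $u\gtrsim\sqrt s$, whose probability is exponentially small in $s$. For a polynomial bound we must show that the curve cannot be flat to arbitrarily high order in the bulk. The following theorem rules this out.

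\begin{thm}\label{thm:unique}
Let $a\in\real$, let $\nu$ be a finite nonnegative measure with compact support, and assume $(a,\nu)\ne(0,0)$. Put
\begin{equation}\label{eq:chi}
\chi(\omega)=-\ii a\omega+\int\frac{\omega^2}{1-\ii\omega t}\,\nu(dt),\qquad\omega\in\real .
\end{equation}
Let $h:\real\to\mathbb C$ be measurable with $|h(\omega)|\le Ce^{-c|\omega|}$. If $\int h\chi^k\,d\omega=0$ for all integers $k\ge0$, then $\int h/(\chi+r)\,d\omega=0$ for all $r>0$.
\end{thm}
\begin{proof}See Appendix \ref{app:unique}.\end{proof}

The function $\chi$ is the characteristic exponent of a L\'evy process with completely monotone jumps, a class studied by \citet{rogers} and \citet{kwasnicki}. For $\chi(\omega)=\omega^2$, the theorem is the classical determinacy of the Stieltjes moment problem at the critical decay $e^{-c\sqrt x}$. In general $\chi$ traces a complex curve, and we construct entire functions that are bounded on it.

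\subsection{An application to a single interaction}

An informal calculation explains the three logistic thresholds. Take independent features and $\theta=f+\gamma X_jX_k$, where $f$ depends only on selected features and $\gamma$ is small. Then
\[
\E[Y|f,X_j]=\sigma(f)+\tfrac12\sigma''(f)\gamma^2X_j^2+O(\gamma^4X_j^4).
\]
Adding $b\gamma^2X_j^2$ to $\theta$ contributes about $b\sigma'(f)\gamma^2X_j^2$. If $f$ varies, so does $\sigma''(f)/\sigma'(f)$, and no $b$ cancels the signal. It is of order $\gamma^2$ and exceeds the noise level $n^{-1/2}$ when $\kappa<1/4$. If $f$ is a nonzero constant, one value of $b$ cancels it, and a term of order $\gamma^4$ remains. This gives $\kappa<1/8$. If $f=0$ and $b=0$, then $\E[Y|X_j]=1/2$ exactly.

\section{The screening algorithm}\label{sec:alg}

Split the sample into $\lceil8(2D+3)\log(p+1)\rceil$ equal blocks, discarding any remainder. For a monomial $X^\alpha$ or $UX^\alpha$ with $|\alpha|\le2D$, let $\hat\E$ be the median of the block averages. Extend $\hat\E$ to polynomials by linearity. Define $\hat W_j$ like $W_j$, using the covariances $\hat\E[X_kX_l]$. Moments are computed only when needed.

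\begin{algorithm}[ht]
\caption{Screening one feature at a time}\label{alg:main}
\textbf{Require:} integers $D$ and $m$, and a starting set $T$ (empty by default).

Repeat the following steps $m$ times.

\textbf{Step 1 (probe).} Over $U\in\mathcal U$, $|\alpha|\le D$, $1\le k\le D$ and $j\notin T$, maximize
\[
\big|\hat\E[UX_T^\alpha H_k(\hat W_j)]\big| .
\]
\textbf{Step 2 (follow-up).} With this $(U,\alpha,k,j)$ fixed, maximize over $l\notin T$
\[
\Big|\hat\E\big[UX_T^\alpha\{\hat W_lH_{k-1}(\hat W_j)-\hat\E(\hat W_l\hat W_j)H_{k-1}'(\hat W_j)\}\big]\Big| .
\]
\textbf{Step 3.} Add the maximizer $l$ to $T$.

\textbf{Return} the final set $\hat T$ and the interactions among its features.
\end{algorithm}

The algorithm stops early if $T=[p]$ or if a required estimate is undefined. Step 1 may choose a feature that is only faintly correlated with the relevant ones. Step 2 replaces it by one with a substantial correlation, so the number of rounds does not depend on the signal strength. Each round uses $O((|T|+2)^Cp)$ moments, at a cost of $O(n)$ each. Any interaction method, such as \texttt{sprinter} or the all-pairs lasso, can then be run on $\hat T$.

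\section{Theoretical analysis}\label{sec:theory}

\subsection{Selection consistency and dimension reduction}

\begin{thm}\label{thm:screen}
Assume Conditions \ref{cond:design} and \ref{cond:cases}. Run Algorithm \ref{alg:main} with a fixed $D\ge D_0$ and $m=\lfloor4s^2/\lambda^2\rfloor+1$. It uses $O(s^Cnp)$ operations and returns at most $m$ features. With probability at least $1-1/p$:
\begin{enumerate}
\item[S1.] $\eps(\hat T)\le\eta_n:=Cs^C(\log p/n)^{1/(2k_\ast)}$;
\item[S2.] every main effect or interaction whose coefficient exceeds $\eta_n$ in absolute value has all its features in $\hat T$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:screen}.\end{proof}

No lower bound is needed on the remaining coefficients. For each $\kappa<1/(2k_\ast)$, coefficients of size $n^{-\kappa}$ are retained even when $s$ and $\log p$ grow as small powers of $n$. The target differs from that of \citet{lu}, who recover the pairs having a large covariance with the main-effects residual. Here it is the set of large coefficients of the model itself.

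\subsection{Lower bounds}

In the \emph{noisy $d$-parity problem} we receive independent pairs $(z,y)$. The vector $z$ is uniform on $\{\pm1\}^p$, the label $y$ is a sign, and $\E[y|z]=\frac12\prod_{j\in J}z_j$. The task is to find the $d$-element set $J$. The case $d=2$ is a form of the light bulb problem. The algorithms of \citet{valiant} and \citet{karppa} solve it in time about $p^{1.62}$ and $p^{1.58}$, and we know of no nearly linear algorithm.

Take independent standard normal features $X_0,\dots,X_p$, a fixed $\mu\in\real$, and $J\subseteq[p]$ of fixed size $d\ge2$. Write $X^J=\prod_{j\in J}X_j$ and $\gamma=n^{-\kappa}$. Consider four models:
\begin{center}
\begin{tabular}{llll}
(H1) & any of the six graded families & $\theta=\gamma X^J$ & $\kappa>1/4$\\
(H2) & logistic & $\theta=\mu+X_0+\gamma X^J$ & $\kappa>1/4$\\
(H3) & logistic, $d=2$ & $\theta=\mu+\gamma X^J+b_\mu\gamma^2\sum_{j\in J}X_j^2$ & $\kappa>1/8$\\
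(H4) & logistic & $\theta=\gamma X^J$ & $\kappa>0$
\end{tabular}
\end{center}
Here $b_\mu=\sigma(\mu)-1/2$. For $d=2$ and $\mu\neq0$, these models belong to the four rows of Table \ref{tab:main}.

\begin{thm}\label{thm:lower}
In each of (H1)--(H4), the following hold as $n\to\infty$, uniformly in $p$ and $J$.
\begin{enumerate}
\item[S1.] A randomized procedure that does not know $J$ turns noisy $d$-parity samples into a dataset within total variation distance $o(1)$ of $n$ independent observations from the model. In expectation it uses $O(n)$ samples and $O(np)$ real-number operations.
\item[S2.] Suppose that a deterministic algorithm sees the model only through expectations of $[-1,1]$-valued functions, chosen adaptively and answered with arbitrary errors of at most $n^{-1/2}$. If it always returns a list of at most $M$ sets that includes $J$, then for large $n$ it needs at least $\{\binom pd-M\}/(4n)$ queries.
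\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Take $d=2$ and, for example, $\log p=(\log n)^2$. Suppose that an algorithm running in time $p\,\mathrm{poly}(n)$ returned $\mathrm{poly}(n)$ pairs that include $J$ with probability at least $1/2$. By S1, checking those pairs on fresh samples would solve the light bulb problem in time $p^{1+o(1)}$. Unless that is possible, all four thresholds in Table \ref{tab:main} are sharp. Statement S2 is unconditional, but is restricted to the statistical query model. A scan of all pairs finds $J$ in these four models for every $\kappa<1/2$, so the obstruction in that range is computational.

\subsection{Higher-order interactions}

\begin{thm}\label{thm:higher}
Let $\theta$ be a polynomial of any fixed degree $d$ that satisfies Condition \ref{cond:design}. Let the response be logistic or belong to one of the six graded families. Suppose that some unknown feature $X_a$ appears in $\theta$ only through a term $\beta_aX_a$ with $|\beta_a|\ge\rho$. Then an algorithm using $O(s^Cnp)$ operations returns a set $\hat T$ of at most $Cs^C$ features for which S1 and S2 of Theorem \ref{thm:screen} hold with $k_\ast=2$, with probability at least $1-1/p$.
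\end{thm}
\begin{proof}See Appendix \ref{app:higher}.\end{proof}

Model (H2) satisfies this assumption. So at every order the cost is linear in $p$ for $\kappa<1/4$, while order $p^d/n$ statistical queries are needed for $\kappa>1/4$.

\section{Conclusion}

For sparse GLMs with Gaussian features, the curvature of the link can do the computational work that is usually assigned to hierarchy. Main effects of constant total size or a third response level suffice, and class imbalance suffices with a worse exponent.

These results concern what is computable, and we do not claim that Algorithm \ref{alg:main} is practical as it stands. The degree $D_0$, and with it the power of $s$, comes from a compactness argument. Some design assumption is necessary: with independent uniform $\pm1$ features, each $X_j$, $j\ge1$, in (H2) is independent of $(X_0,Y)$ for every $\gamma$. We have not determined which non-Gaussian designs behave like Gaussian ones, what happens when $\rho\to0$ with $n$, or whether an arbitrary main effect suffices when $d\ge3$.

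\appendix
\section*{Appendices}
Appendix \ref{app:facts} collects Gaussian facts, Appendix \ref{app:main} proves the theorems, and Appendix \ref{app:families} checks the response families.

\section{Gaussian facts}\label{app:facts}

For a linear combination $W$ of the features, let $F^u$ be $F$ evaluated at $X+u\E[WX]$, and let $\partial_WF=\sum_l\E[WX_l]\,\partial F/\partial X_l$. Gradients $\nabla$ refer to orthonormal coordinates, and $\Pi_D$ is the orthogonal projection onto polynomials of degree at most $D$. Below, $F$ is smooth with derivatives of polynomial growth, and $P$ is a polynomial of degree at most $d$. Facts (G1)--(G3) are standard; see \citet{janson} and \citet{carbery}.

\begin{enumerate}
\item[(G1)] $\E[FW]=\E\,\partial_WF$. If $\|W\|=1$, then $\E[FH_k(W)]=\partial_u^k\E F^u|_{u=0}$.
\item[(G2)] $\Var F\le\E|\nabla F|^2$, $\ \|F-\Pi_DF\|^2\le\E|\nabla F|^2/D$, and $\E|\nabla P|^2\le d\|P\|^2$.
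\item[(G3)] The $L^r$ norms of $P$, $1\le r<\infty$, are equivalent, with constants depending only on $d$ and $r$. If $P$ is nonconstant, then $\Prob\{|P-t|\le\eta\,\sd(P)\}\le C\eta^{1/d}$ for all $t$ and $\eta>0$.
\item[(G4)] If $P$ involves $r$ features, its monomial coefficients are at most $C(r+1)^{d/2}\|P\|$ in absolute value. Indeed, (G2) gives $\|\partial P/\partial X_l\|\le\sqrt{d/\lambda}\,\|P\|$, and the Hermite expansion gives $|P(0)|\le(r+1)^{d/2}\|P\|$. Apply the second bound to the derivatives of $P$.
\end{enumerate}

Fix $T$ with $S\not\subseteq T$. Let $\tilde W_l=X_l-\E[X_l|X_T]$ and $\cV=\mathrm{span}\{W_l:l\in S\setminus T\}$. Choose orthonormal bases $x$ of the span of $X_T$ and $w$ of $\cV$. Then $\theta$ is a polynomial in the independent standard normal vectors $x$ and $w$. The Gram matrix of the $\tilde W_l$ is a Schur complement, so its eigenvalues are at least $\lambda$. The same holds for the $W_l$, since $\|\tilde W_l\|\le1$. Hence, for $b=\sum_lb_lW_l\in\cV$, with sums over $S\setminus T$,
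\begin{equation}\label{eq:frame}
\lambda\sum_lb_l^2\le\|b\|^2,\qquad\sum_l(\E bW_l)^2\ge\sum_l(\E b\tilde W_l)^2\ge\lambda\|b\|^2 .
\end{equation}
Apply the second bound to $\nabla_wP$ and use (G2) conditionally on $x$. This gives
\begin{equation}\label{eq:influence}
\max_{l\in S\setminus T}\|\partial_{W_l}P\|^2\ge(\lambda/s)\,\|P-\E[P|x]\|^2\qquad\text{for }P=P(x,w).
\end{equation}

\section{Main proofs}\label{app:main}

\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

Scale $h$ and choose $\ell>0$ so that $|h(\omega)|\le e^{-4\ell|\omega|}$. Note that $\re\chi\ge0$, that $\chi(-\omega)=\overline{\chi(\omega)}$, and that $\chi(\omega)\ne0$ for $\omega\ne0$. For $0<\delta\le1$ put $\chi_\delta(\omega)=\chi(\omega)+\delta\omega^2$, which is again of the form \eqref{eq:chi}. For $k\ge1$ let $\omega_k=(k-\frac12)\pi/\ell$ and $v_k=\chi_\delta(\omega_k)$. Define
\[
\pi_k(\zeta)=(1-\zeta/v_k)(1-\zeta/\bar v_k),\qquad E_\delta(\zeta)=\prod_{k\ge1}\pi_k(\zeta).
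\]
The product converges because $|v_k|\ge\delta\omega_k^2$. We will use the identity $\prod_k(1+z^2/\omega_k^2)=\cosh(\ell z)$.

\medskip\noindent\textbf{Step 1: a bound on each factor.} We claim that for real $\omega$,
\begin{equation}\label{eq:factor}
|\pi_k(\chi(\omega))|,\ |\pi_k(\chi_\delta(\omega))|\le(1+\omega^2/\omega_k^2)^2 .
\end{equation}
By symmetry take $\omega>0$. Write $\zeta=\chi(\omega)$, $v=\chi(\omega_k)$ and $u=\omega/\omega_k$. From \eqref{eq:chi},
\[
\frac\zeta\omega-\frac v{\omega_k}=(\omega-\omega_k)\int\frac{\nu(dt)}{(1-\ii\omega t)(1-\ii\omega_kt)},\qquad\re\zeta=\int\frac{\omega^2\,\nu(dt)}{1+\omega^2t^2}.
\]
By Cauchy--Schwarz, $|\zeta-uv|^2\le(1-u)^2\re\zeta\,\re v$. If $u\le1$, it follows that $|\zeta|^2\le2u^2|v|^2+2\re\zeta\,\re v$. If $u\ge1$, then $y=|\zeta/v|^{1/2}$ satisfies $y^2-u\le(u-1)y$, so $y\le u$. In both cases
\[
|\zeta|^2-2\re\zeta\,\re v\le(2u^2+u^4)|v|^2 .
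\]
Since $\re v_k\ge\re v$ and $|v_k|\ge|v|$,
\[
|\pi_k(\zeta)|\le\frac{|1-\zeta/v_k|^2+|1-\zeta/\bar v_k|^2}2=1+\frac{|\zeta|^2-2\re\zeta\,\re v_k}{|v_k|^2}\le(1+u^2)^2 .
\]
The same argument with $\zeta=\chi_\delta(\omega)$ and $v=v_k$ proves the other half of \eqref{eq:factor}. The product of the right-hand sides of \eqref{eq:factor} is $\cosh^2(\ell\omega)\le e^{2\ell|\omega|}$.

\medskip\noindent\textbf{Step 2: the full product is bounded on the curve.} We claim that
\begin{equation}\label{eq:bounded}
|E_\delta(\chi_\delta(\omega))|\le1\qquad\text{for all real }\omega .
\end{equation}
For fixed $\delta$ and $\omega$, the left side is continuous under weak convergence of $\nu$, because $|v_k|\ge\delta\omega_k^2$. So we may assume that $\nu$ has finitely many atoms, with masses $\nu_j$ at points $t_j\ne0$. With $a'=a-\sum_j\nu_j/t_j$, set
\[
\Psi(z)=-\chi_\delta(-\ii z)=a'z+\delta z^2+\sum_j\frac{\nu_j}{t_j}\,\frac z{1-t_jz}.
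\]
For $z_0=\ii\omega$, let $M(z_0)$ be the complex symmetric matrix whose only possibly nonzero entries are
\[
M_{00}=-z_0-\frac{a'}\delta,\qquad M_{jj}=\frac1{t_j},\qquad M_{0j}=M_{j0}=\Big(\frac{\nu_j}{\delta t_j^2}\Big)^{1/2}(1-t_jz_0)^{-1/2}.
\]
The Schur complement formula gives
\[
\frac{\Psi(z)-\Psi(z_0)}{z-z_0}=a'+\delta(z+z_0)+\sum_j\frac{\nu_j}{t_j(1-t_jz)(1-t_jz_0)}=\frac{\delta\det(zI-M(z_0))}{\prod_j(z-1/t_j)} .
\]
As $\Psi(0)=0$, it follows that
\[
1-\frac{\Psi(z_0)}{\Psi(z)}=\frac{(z-z_0)\det(zI-M(z_0))}{z\det(zI-M(0))}.
\]
Let $m_j$ and $m_j^0$ be the eigenvalues of $M(z_0)$ and of the real symmetric matrix $M(0)$. Multiplying the last display over $z=\pm\ii\omega_k$, $k\ge1$, yields
\begin{equation}\label{eq:cosh}
E_\delta(\chi_\delta(\omega))=\cos(\ell\omega)\prod_j\frac{\cosh(\ell m_j)}{\cosh(\ell m_j^0)} .
\end{equation}

Let $A$ be the Hermitian part of $M(z_0)$. It is obtained from $M(0)$ by multiplying the entries $M_{0j}$ and $M_{j0}$ by $\re(1-t_jz_0)^{-1/2}\in[-1,1]$. Thus $A$ is a convex combination of conjugates of $M(0)$ by diagonal sign matrices. The function $g(t)=\log\cosh(\ell t)$ is convex, and $|\cosh(\ell m)|\le\cosh(\ell\re m)$. The real parts of the eigenvalues of a matrix are majorized by the eigenvalues of its Hermitian part, and $\operatorname{tr}g(\cdot)$ is convex on Hermitian matrices \citep{bhatia}. Therefore
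\[
\sum_j\log|\cosh(\ell m_j)|\le\sum_jg(\re m_j)\le\operatorname{tr}g(A)\le\operatorname{tr}g(M(0)).
\]
With \eqref{eq:cosh}, this proves \eqref{eq:bounded}.

\medskip\noindent\textbf{Step 3: letting $\delta\to0$.} Step 1 with $u\le1$ gives $y^2-u\le(1-u)y$, and so $y\le1$. Taking $\omega=\omega_1$ shows that $|v_k|\ge|\chi(\omega_k)|\ge|\chi(\omega_1)|>0$. Telescoping the products and using \eqref{eq:factor}, we obtain
\[
|E_\delta(\chi(\omega))-E_\delta(\chi_\delta(\omega))|\le C_\omega\sum_k\frac\delta{|v_k|}\le C_\omega\sum_k\min\Big\{\frac1{\omega_k^2},\frac\delta{|\chi(\omega_1)|}\Big\}\longrightarrow0,
\]
where $C_\omega$ does not depend on $\delta$. By \eqref{eq:bounded}, along some sequence $\delta\to0$ the functions $E_\delta(\chi_\delta)$ converge weak-$\ast$ in $L^\infty$ to a function $\Theta$ with $|\Theta|\le1$. By dominated convergence, along this sequence
\begin{equation}\label{eq:weak}
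\int F\,E_\delta(\chi)\to\int F\Theta\qquad\text{whenever }\int|F|e^{2\ell|\omega|}<\infty .
\end{equation}

\medskip\noindent\textbf{Step 4: amplification.} Fix $r>0$. Let $\mathcal K$ be the set of all $h$ with $|h|\le e^{-4\ell|\omega|}$ and $\int h\chi^k=0$ for every $k\ge0$. The functional $I(h)=\int h/(\chi+r)$ is bounded on $\mathcal K$. For a polynomial $P$, the quotient $\{P(\zeta)-P(-r)\}/(\zeta+r)$ is again a polynomial. So for $h\in\mathcal K$,
\[
\int hP(\chi)\chi^k=0\quad(k\ge0),\qquad I(hP(\chi))=P(-r)I(h).
\]
By \eqref{eq:factor} and dominated convergence, both identities pass from the partial products to $P=E_\delta$. Since $\re v_k\ge0$, we have $E_\delta(-r)=\prod_k|1+r/v_k|^2\ge1+r^2/|v_1|^2\ge1+c$, with $c>0$ independent of $\delta$. Now \eqref{eq:weak} shows that $h\Theta\in\mathcal K$ and $|I(h\Theta)|\ge(1+c)|I(h)|$. The finite number $\sup_{\mathcal K}|I|$ must therefore be zero. \qed

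\subsection{Proof of Theorem \ref{thm:exposure}}\label{app:exposure}

We first treat predictors in which the selected and omitted variables separate. Let $f$ be a polynomial of degree at most two in $x$, and let $q$ be a centered quadratic form in $w$. Put $\theta_0=f+q$ and assume $\|\theta_0\|\le R$. After a rotation, $q=\sum_i\mu_i(w_i^2-1)$. Let $W=\sum_ic_iw_i$ have unit variance, with $\partial_Wq\ne0$. Define $N>0$, $a$ and $\nu$ by
\[
Na=\sum_ic_i^2\mu_i,\qquad N\nu=2\sum_ic_i^2\mu_i^2\,\delta_{2\mu_i},\qquad|a|+\nu(\real)=1,
\]
where $\delta_t$ is a point mass. Then $\|\partial_Wq\|^2/2\le N\le C$. The measure $\nu$ is supported in $[-2\|q\|,2\|q\|]$, and the function \eqref{eq:chi} satisfies $|\chi(\omega)|\le|\omega|+\omega^2$. The characteristic function of a noncentral chi-square variable gives
\[
\E e^{\ii\omega q^u}=\E e^{\ii\omega q}\exp\Big(u^2\sum_i\frac{\ii\omega\mu_ic_i^2}{1-2\ii\omega\mu_i}\Big)=\E e^{\ii\omega q}\,e^{-u^2N\chi(\omega)} .
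\]
For integrable variables $A_1,A_2$ with integrable characteristic functions $\phi_1,\phi_2$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
\Prob(A_1>0)-\Prob(A_2>0)=\frac1{2\pi}\int\frac{\phi_1(\omega)-\phi_2(\omega)}{\ii\omega}\,d\omega .
\end{equation}
Let $\psi$ be regular, and let $\Xi$ be an independent variable with distribution function $\psi$. Apply \eqref{eq:inversion} to $y+q^u-\Xi$ and $y+q-\Xi$, and use (G1). For $k\ge1$ this gives
\begin{equation}\label{eq:hermite}
\E[\psi(\theta_0)H_{2k}(W)|x]=\frac{(2k)!}{k!}N^kG_k(f),\qquad G_k(y)=\frac1{2\pi}\int\E e^{\ii\omega(y+q-\Xi)}\frac{(-\chi(\omega))^k}{\ii\omega}\,d\omega .
\end{equation}

\begin{lem}\label{lem:compact}
For each $b>0$ there are $c,b_0>0$ and integers $D,K$, depending only on $b$, $R$ and the links, such that:
\begin{enumerate}
\item[(a)] if $\sd(f)\ge b$, then $\|\Pi_DG_1(f)\|\ge c$;
\item[(b)] if $|\E\psi(\theta_0)-\frac12|\ge b$, then $\max_{k\le K}|\E G_k(f)|\ge c$;
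\item[(c)] if $\psi=\sigma$, $|\E\sigma(\theta_0)-\frac12|\ge b$ and $\sd(\theta_0)\le b_0$, then $\max_{k\le2}|\E G_k(f)|\ge c$;
\item[(d)] if the response is graded and $\sd(\theta_0)\le b_0$, then $|\E G_1(f)|\ge c$ for $\psi_1$ or for $\psi_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Each part is proved by contradiction. Any sequence of instances, in any dimensions, has a subsequence along which $a$, $\nu$ and the laws of $f$ and $q$ converge. The limit satisfies $|a|+\nu(\real)=1$. The functions $G_k$ are uniformly bounded for each $k$, and converge uniformly by dominated convergence. Hence $\E G_k(f)$, $\E G_k(f)^2$ and $\E\psi(\theta_0)$ converge. We use the same symbols for the limits.

(a) Suppose that $\|G_1(f)\|\to0$. By (G3), the limit law of $f$ has no atoms, so the limit $G_1$ has uncountably many real zeros. But $G_1$ is analytic near the real line, and its Fourier transform is not zero. This is a contradiction, so $\|G_1(f)\|\ge c$. Since $|G_1'|\le C$, we have $\E|\nabla G_1(f)|^2\le C$, and (G2) supplies $D$.

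(b) If no $c$ and $K$ work, there is a limit with $\E G_k(f)=0$ for all $k\ge1$. Let $\phi$ be the characteristic function of $A=\theta_0-\Xi$. Theorem \ref{thm:unique}, applied to $h=\phi\chi/(\ii\omega)$, gives
\[
\int\frac{\phi(\omega)}{\ii\omega}\Big(1-\frac r{r+\chi(\omega)}\Big)d\omega=0\qquad\text{for all }r>0 .
\]
For $t\ne0$, the function $\omega^2/(1-\ii\omega t)$ is the exponent of a compensated compound Poisson process with exponential jumps. For $t=0$ it is the exponent of a Brownian motion. So $\chi$ is the exponent of a L\'evy process $L$, with $\E L_1=a$ and $\Var L_1=2\nu(\real)$. The function $r/(r+\chi)$ is the characteristic function of $L$ at an independent exponential time $\mathsf e_r$ of rate $r$. Take these independent of $A$. By \eqref{eq:inversion},
\[
\E\psi(\theta_0)=\Prob(A>0)=\Prob(A+L_{\mathsf e_r}>0)\qquad\text{for all }r>0 .
\]
Let $r\to0$. If $a\neq0$, the right side tends to $0$ or $1$ by the law of large numbers. If $a=0$, it tends to $1/2$ by the central limit theorem. The left side lies in $(0,1)$ and differs from $1/2$, a contradiction.

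(c), (d) If the claim fails, there is a limit in which $\theta_0$ is a constant $\mu$ and the expectations in question vanish. In this limit $\nu=v\delta_0$ with $|a|+v=1$, so $\E G_k(f)=(a\partial+v\partial^2)^k\psi(\mu)$.

In (d), the equations $a\psi_i'(\mu)+v\psi_i''(\mu)=0$, $i=1,2$, force $a=v=0$, which is impossible.

In (c), put $t=1-2\sigma(\mu)$, so that $0<|t|<1$. At $\mu$,
\[
\sigma''=t\sigma',\qquad\sigma'''=\tfrac12(3t^2-1)\sigma',\qquad\sigma''''=t(3t^2-2)\sigma' .
\]
The equation for $k=1$ gives $a=-vt$, and hence $v>0$. Then
\[
\E G_2(f)=a^2\sigma''+2av\sigma'''+v^2\sigma''''=v^2\sigma'(\mu)(t^3-t)\ne0,
\]
again a contradiction.
\end{proof}

We now prove the theorem. We may assume $S\not\subseteq T$. Write $\theta=f+q+O$, where $f=\E[\theta|x]$, $q$ is a centered quadratic form in $w$, and $O$ is the part of $\theta$ that is odd in $w$. These three terms are orthogonal, so $\eps(T)^2=\|q\|^2+\|O\|^2$. Put $\theta_0=f+q$ and $V=V(T)$.

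\medskip\noindent\textbf{The odd part.} Take $U\in\mathcal U$, with link $\psi$. By the symmetry $w\mapsto-w$,
\[
\E[UO]=\tfrac12\E[\{\psi(\theta_0+O)-\psi(\theta_0-O)\}O]\ge\min_{|t|\le B}\psi'(t)\ \E\big[O^2\indi\{|\theta_0|+|O|\le B\}\big].
\]
For a large constant $B$, this is at least $c\|O\|^2$, by (G3), Cauchy--Schwarz and Chebyshev's inequality. On the other hand, $O=\sum_{l\in S\setminus T}Q_l(x)W_l$ with affine $Q_l$, and $\lambda\sum_l\|Q_l\|^2\le\|O\|^2$ by \eqref{eq:frame}. So $\E[UO]\le V\sqrt{s/\lambda}\,\|O\|$. Let $V_0$ be the exposure computed with $\theta_0$ in place of $\theta$. Since the links are Lipschitz, (G3) gives $V_0\le V+C\|O\|$. Therefore
\begin{equation}\label{eq:odd}
\|O\|+V_0\le C\sqrt s\,V .
\end{equation}
As $\eps(T)\le R$, the theorem follows if $\|O\|$ exceeds a small constant $c_1$. Otherwise it suffices to show that $V_0\ge cs^{-C}\|q\|^{k_\ast}$, and we may assume $q\ne0$.

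\medskip\noindent\textbf{The even part.} By \eqref{eq:influence}, some $W=W_l$ has $N\ge\lambda\|q\|^2/(2s)$. We apply \eqref{eq:hermite} and Lemma \ref{lem:compact} to this $W$.

In case (ii), $X^T\beta^\ast$ is the sum of the linear Hermite components of $f$ and $O$. So $\sd(f)\ge\rho-c_1\ge\rho/2$, and part (a) gives $V_0\ge cN$.

In the other cases, $|\E\psi(\theta_0)-\frac12|\ge c$ for one of the links. In (iii) and (iv) this holds because $c_1$ is small. In (i) it holds because $\E(\psi_1-\psi_2)(\theta_0)\ge\frac34\min_{|t|\le2R}(\psi_1-\psi_2)(t)$. Take the corresponding $b_0$ from the lemma and let $b_1=\min\{b_0/2,\rho/8\}$. There are three possibilities:
\begin{itemize}
\item If $\|q\|\ge b_1$, then $N\ge c/s$, and part (b) gives $V_0\ge cs^{-K}$.
\item If $\sd(f)\ge b_1$, then part (a) gives $V_0\ge cN$.
\item Otherwise $\sd(\theta_0)\le2b_1$. This cannot happen in case (iii). In case (i), part (d) gives $V_0\ge cN$. In case (iv), part (c) gives $V_0\ge cN^2$.
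\end{itemize}
Each of these bounds is at least $cs^{-C}\|q\|^{k_\ast}$. We take $D_0$ to be the largest polynomial degree used. \qed

\subsection{Proof of Theorem \ref{thm:screen}}\label{app:screen}

Let $\tau=C\sqrt{\log p/n}$. We may assume that $\tau\le cs^{-C}$ for any prescribed constants, since otherwise S1 follows from $\eps(\hat T)\le R$. There are at most $3(p+1)^{2D}$ monomials, each of bounded variance. By Chebyshev's inequality, each block average has error at most $\tau$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all medians have error at most $\tau$ with probability at least $1-3(p+1)^{-3}\ge1-1/p$. We work on this event.

The next lemma applies to predictors of any fixed degree. Its last step is the usual variance-reduction argument for forward regression \citep{wang}.

\begin{lem}\label{lem:progress}
Started from a set of at most $Cs^C$ features, with $m=\lfloor4s^2/\lambda^2\rfloor+1$, Algorithm \ref{alg:main} visits a set $T$ with $V(T)\le Cs^C\tau$.
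\end{lem}

\begin{proof}
The estimated covariance of $X_{T\cup\{j\}}$ has operator-norm error at most $(|T|+1)\tau\le\lambda/2$. So the coefficients of $\hat W_j$ are bounded and lie within $Cs^C\tau$ of those of $W_j$. Each statistic is a sum of at most $Cs^C$ terms, and each term is a product of boundedly many such coefficients and estimated moments. Every statistic therefore has error at most $\tau'=Cs^C\tau$.

Consider a round with current set $T$. If $S\subseteq T$, then $V(T)=0$. Otherwise let $A$ be the population maximum in Step 1. Expanding $Q$ in monomials and using (G4) gives $V(T)\le Cs^CA$. So it suffices to show that $A>6\tau'\sqrt{s/\lambda}$ cannot hold in all $m$ rounds.

Suppose that it holds in the current round. By (G1), the population statistic in Step 2 is
\[
B_l=\E[X_T^\alpha H_{k-1}(W_j)\,\partial_{W_l}\psi(\theta)].
\]
Since $\partial_{W_l}\psi(\theta)=\sum_{i\in S\setminus T}\E[W_l\tilde W_i]\,\partial\psi(\theta)/\partial X_i$, there is a single $b\in\cV$ with $B_l=\E[bW_l]$ for all $l\notin T$. The recursion $H_k(t)=tH_{k-1}(t)-H_{k-1}'(t)$ shows that $B_j$ is the population value of the chosen probe. Hence $\|b\|\ge A-2\tau'>4\tau'\sqrt{s/\lambda}$. By \eqref{eq:frame}, the selected $l$ satisfies
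\[
|\E bW_l|\ge\sqrt{\lambda/s}\,\|b\|-2\tau'\ge\tfrac12\sqrt{\lambda/s}\,\|b\| .
\]
So the projection of $W_l$ onto $\cV$ has squared norm at least $\lambda/(4s)$. Adding $l$ to $T$ lowers $\sum_{i\in S}\Var(X_i|X_T)$ by $\sum_{i\in S\setminus T}(\E\tilde W_iW_l)^2$, which is at least $\lambda^2/(4s)$ by \eqref{eq:frame}. The sum of variances is at most $s$ initially, so there are fewer than $m$ such rounds.
\end{proof}

The set $T$ in the lemma is contained in $\hat T$. By Theorem \ref{thm:exposure}, $\eps(\hat T)\le\eps(T)\le Cs^C\tau^{1/k_\ast}$, which is S1. The polynomial $\theta-\E[\theta|X_{\hat T}]$ involves at most $s+|\hat T|$ features. It has the same coefficient as $\theta$ on every monomial containing a feature outside $\hat T$. So S2 follows from (G4), after enlarging $C$. The running time was counted in Section \ref{sec:alg}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

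Let $P_J$ be the law of one observation. Let $P_0$ be the law obtained by setting $\gamma=0$, except in (H3), where $Y$ is taken independent of $X$ with mean $\bar\pi=\E\sigma(\theta)$. The law $P_0$ does not depend on $J$. Put $L_J=dP_J/dP_0$ and $\Omega=\{\max_{j\in J}|X_j|\le\log n\}$. The complement of $\Omega$ has probability $o(1/n)$.

\medskip\noindent\textbf{Expansion.} We claim that in $L^2(P_0)$,
\begin{equation}\label{eq:expand}
\Big\|\Big\{L_J-1-\sum_{l=1}^Kr_l(X_0,Y)\prod_{j\in J}g_l(X_j)\Big\}\indi_\Omega\Big\|=o(n^{-1/2}).
\end{equation}
Here $K$ is fixed, the $g_l$ are fixed polynomials with Gaussian mean zero, and every moment of $r_l/\gamma$ is bounded.

In (H1) and (H2), use one term, with $g_1(t)=t$ and $r_1$ equal to $\gamma$ times the score. The remainder is $O(\gamma^2)$. For (H1) this follows from Appendix \ref{app:families}. For (H2) the score is $Y-\sigma(\mu+X_0)$, and we use $|\sigma''(y+t)|\le e^{|t|}\sigma'(y)$.

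In (H3), $L_J=1+(Y-\bar\pi)(\sigma(\theta)-\bar\pi)/\{\bar\pi(1-\bar\pi)\}$. With $J=\{j,k\}$, Taylor's formula and $b_\mu\sigma'(\mu)=-\sigma''(\mu)/2$ give
\[
\sigma(\theta)-\bar\pi=\gamma\sigma'(\mu)X_jX_k+\tfrac12\gamma^2\sigma''(\mu)H_2(X_j)H_2(X_k)+\gamma^3P_3(X_j,X_k)+O_{L^2}(\gamma^4).
\]
The polynomial $P_3$ is symmetric and is odd in each variable. Diagonalizing its coefficient matrix writes it as a combination of products $g(X_j)g(X_k)$ with $g$ odd.

In (H4), $L_J=1+(2Y-1)\tanh(\gamma X^J/2)$. Expand to a fixed order larger than $1/(2\kappa)$. Only odd powers occur. In every case, the restriction on $\kappa$ gives \eqref{eq:expand}.

\medskip\noindent\textbf{Truncation.} Let $G=\gamma^{-1/(4d)}$. Let $\tilde g_l$ be $g_l\indi\{|g_l|\le G/2\}$ minus its mean, and let $\tilde r_l=r_l\indi\{|r_l|\le\gamma^{1/2}\}$. By the moment bounds, these replacements change \eqref{eq:expand} by less than any power of $\gamma$. The function
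\[
\tilde L_J=1+\sum_l\tilde r_l\prod_{j\in J}\tilde g_l(X_j)
\]
has mean one and equals $1+O(\gamma^{1/4})$ uniformly. So it is the density of a law $\tilde P_J$, and for large $n$,
\[
\E_0\big(L_J^{1/2}-\tilde L_J^{1/2}\big)^2\le2\|(L_J-\tilde L_J)\indi_\Omega\|^2+P_J(\Omega^c)+\tilde P_J(\Omega^c)=o(1/n).
\]
This Hellinger bound implies total variation distance $o(n^{-1/2})$ for one observation and $o(1)$ for $n$ observations.

\medskip\noindent\textbf{Proof of S1.} We sample from $\tilde P_J$ by rejection sampling, a standard device in such reductions \citep[see][]{brennan}. Draw $(X_0,Y)$ from $P_0$ and draw $l$ uniformly from $\{1,\dots,K\}$. Put $t=KG^d\tilde r_l(X_0,Y)$, so that $|t|\le1/2$ for large $n$. Draw a sign with mean $2t$, and take the first fresh parity sample whose label equals that sign. Its vector $z$ has probability mass function $2^{-p}(1+t\prod_{j\in J}z_j)$. Finally, draw $X_1,\dots,X_p$ independently, with densities $1+z_i\tilde g_l(\cdot)/G\in[0,2]$ relative to $N(0,1)$.

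Given $(X_0,Y,l)$, the resulting density relative to $N(0,I_p)$ is $1+tG^{-d}\prod_{j\in J}\tilde g_l(X_j)$. Averaging over $l$ gives $\tilde L_J$. Each observation needs two parity samples and $O(p)$ operations on average.

\medskip\noindent\textbf{Proof of S2.} We use the argument of \citet{blum}. Answer every query $F$ by $\E_0F$. The functions $\tilde L_J-1$ are orthogonal in $L^2(P_0)$ and have norm at most one. By Bessel's inequality, at most $4n$ sets $J$ satisfy $|\E_0[F(\tilde L_J-1)]|>n^{-1/2}/2$. For every other $J$ the answer is valid under $P_J$ when $n$ is large. The list must contain every $J$ for which all answers were valid, and the bound follows. \qed

\subsection{Proof of Theorem \ref{thm:higher}}\label{app:higher}

By Appendix \ref{app:families}, there is an average $U$ of members of $\mathcal U$ whose link $\psi$ is regular and for which $\psi''/\psi'$ is not an algebraic function. A lower bound on the exposure of this $U$ is a lower bound on $V(T)$.

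\medskip\noindent\textbf{Step 1: rescaling.} Let $P$ have degree at most $d$ and bounded norm. Let $W$ have unit variance, with $\partial_WP\ne0$. Put $\varsigma=\max_{r\ge1}\|\partial_W^rP/r!\|^{1/r}$, so that $\|\partial_WP\|\le\varsigma\le C$. Then
\[
B(u):=P^{u/\varsigma}=\sum_{r=0}^du^rB_r,\qquad\max_{r\ge1}\|B_r\|=1 .
\]
By (G3), the laws of the vectors $(B_0,\dots,B_d)$ have a compact closure on which all moments are continuous. For every law in this closure, $\E B(u)^2$ is a nonconstant polynomial in $u$. Indeed, its leading term is $u^{2r}\E B_r^2$ for the largest $r$ with $B_r\ne0$. By compactness and (G1),
\begin{equation}\label{eq:square}
\max_{1\le k\le2d}|\E P^2H_k(W)|\ge c\|\partial_WP\|^{2d}.
\end{equation}
The use of Hermite coefficients of $P^2$ to detect a variable goes back to \citet{andoni}.

\medskip\noindent\textbf{Step 2: small omitted signal.} Let $f,p_1,p_2$ be polynomials of degree at most $2d$ in $x$, with $\|f\|\le R$ and $\Var f\ge\lambda\rho^2/2$. We claim that for a constant $D$,
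\begin{equation}\label{eq:indep}
\|\Pi_D\{\psi'(f)p_1+\psi''(f)p_2\}\|\ge c(\|p_1\|+\|p_2\|).
\end{equation}
Normalize so that $\|p_1\|+\|p_2\|=1$. The gradient of the function in braces has bounded norm by (G2) and (G3), so it suffices to prove the bound without $\Pi_D$.

Suppose that the norm tends to zero along a sequence. Evaluate the polynomials at $x\cos t+x'\sin t$, where $x'$ is an independent copy of $x$. This gives random trigonometric polynomials in $t$ whose coefficients have bounded moments, and we pass to a limit in law. In the limit, almost surely, $\psi'(f)p_1+\psi''(f)p_2=0$ for all $t$. Also $f$ is almost surely nonconstant, by (G3) applied to $f(x)-f(x')$. With positive probability $(p_1,p_2)\ne0$, and then $p_2\ne0$ because $\psi'>0$. For such a realization, $f$ and $(\psi''/\psi')(f)=-p_1/p_2$ are rational functions of $e^{\ii t}$, so they satisfy a nontrivial polynomial relation. Thus $\psi''/\psi'$ is algebraic on an interval, and hence on $\real$ by analyticity. This contradiction proves \eqref{eq:indep}.

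Now fix $T$ with $\eps=\eps(T)>0$, and let $f=\E[\theta|x]$ and $\Delta=\theta-f$. Conditioning on all features except $X_a$ shows that $\Var\theta\ge\lambda\rho^2$. So $\Var f\ge\lambda\rho^2/2$ when $\eps$ is small. By \eqref{eq:influence} and \eqref{eq:square} with $P=\Delta/\eps$, there are $W=W_l$ and $k\le2d$ with $|\E\Delta^2H_k(W)|\ge cs^{-d}\eps^2$. Taylor's formula gives
\[
\E[UH_k(W)|x]=\psi'(f)p_1+\psi''(f)p_2+O_{L^2}(\eps^3),\qquad p_r=\E[\Delta^rH_k(W)|x]/r! .
\]
By \eqref{eq:indep}, there is a constant $c_2>0$ such that
\begin{equation}\label{eq:local}
V(T)\ge cs^{-d}\eps^2\qquad\text{whenever }\eps\le c_2s^{-d}.
\end{equation}

\medskip\noindent\textbf{Step 3: large omitted signal.} Suppose that $T$ contains $a$ and a set $T_a\not\ni a$ for which the residual $\xi=X_a-\E[X_a|X_{T_a}]$ satisfies
\begin{equation}\label{eq:anchor}
|\E\xi X_l|\le\eta\qquad\text{for all }l\ne a,
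\end{equation}
where $\eta$ is chosen below. We have $\|\xi\|\ge\sqrt\lambda$, $|\beta_a|\le C$ and $\E\xi X_a=\|\xi\|^2$. Hence $\|\partial_\xi(\theta-\beta_a\xi)\|\le Cs\eta$. Let $P$ be $\theta-\beta_a\xi$ with the coordinate $\xi$ integrated out. Then $P$ is independent of $\xi$, and (G2) gives $\|\theta-\beta_a\xi-P\|\le Cs\eta$. By \eqref{eq:influence} and (G2), some $W=W_l$ has $\|\partial_WP\|\ge\sqrt{\lambda/s}\,\eps-Cs\eta$. This $W$ is orthogonal to $\xi$. With the notation of Step 1,
\[
\E[\psi(\beta_a\xi+P)H_k(W)|\xi]=\varsigma^kF_k(\beta_a\xi),\qquad F_k(y)=\partial_u^k\E\psi(y+B(u))|_{u=0}.
\]

We claim that $\max_{1\le k\le2d}\|F_k(\beta_a\xi)\|\ge c$. Otherwise, since $\beta_a\xi$ is normal with variance in $[\lambda\rho^2,C]$, all these $F_k$ vanish identically for some limit law of $B$. Now
\[
F_k'(y)=\frac1{2\pi}\int e^{\ii\omega y}\,\E e^{-\ii\omega\Xi}\ \partial_u^k\E e^{\ii\omega B(u)}\big|_{u=0}\,d\omega .
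\]
So $\partial_u^k\E e^{\ii\omega B(u)}|_{u=0}=0$ for $\omega$ near zero. Differentiating twice in $\omega$ shows that $\E B(u)^2$ is constant, contrary to Step 1.

Since $|F_k'|\le C$, fact (G2) lets us replace $F_k(\beta_a\xi)$ by its projection of bounded degree. Using this projection, normalized, as $Q$ gives
\[
V(T)\ge c\big(\sqrt{\lambda/s}\,\eps-Cs\eta\big)_+^{2d}-Cs\eta .
\]
Take $\eta=c_3s^{-(2d^2+d+1)}$ with $c_3$ small. Then $V(T)\ge cs^{-C}$ whenever $\eps\ge c_2s^{-d}$. Together with \eqref{eq:local}, this shows that $V(T)\ge cs^{-C}\eps(T)^2$ for all $T\supseteq T_a\cup\{a\}$.

\medskip\noindent\textbf{Step 4: the algorithm.} It has three stages:
\begin{enumerate}
\item Run Algorithm \ref{alg:main} from the empty set, and call the result $T_1$.
\item For each $i\in T_1$, run $\lceil4/\eta^2\rceil$ steps of forward regression of $X_i$ on the other features. Starting from the empty set, each step adds the $j\ne i$ that maximizes $|\hat\E X_i\hat W_j|$.
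\item Run Algorithm \ref{alg:main} from the union of all the features selected so far.
\end{enumerate}
All sets have size at most $Cs^C$, and the cost is $O(s^Cnp)$. We work on the event of Appendix \ref{app:screen}, and again assume $\tau\le cs^{-C}$.

Suppose that $a\notin T$. Let $\zeta\in\cV$ be the standardized residual of $X_a$ given $X_{(S\cup T)\setminus\{a\}}$. By (G1), $|\E U\zeta|\ge\rho\sqrt\lambda\,\E\psi'(\theta)\ge c$, so $V(T)\ge c/\sqrt s$ by \eqref{eq:frame}. Lemma \ref{lem:progress} therefore implies that $a\in T_1$.

In the regression of $X_a$, each step lowers the residual variance by $(\E X_aW_j)^2$. So in some step the selected feature has $|\E X_aW_j|\le\eta/2$. The residual just before that step has $|\E\xi X_l|\le\eta/2+Cs^C\tau\le\eta$ for all $l\ne a$, which is \eqref{eq:anchor}. If the features run out first, \eqref{eq:anchor} holds trivially.

Step 3 thus applies throughout the last stage, and Lemma \ref{lem:progress} gives S1. Statement S2 follows from (G4) as before. \qed

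\section{The six graded families}\label{app:families}

Nuisance parameters are fixed. The table gives, up to normalization, the derivative of $t\mapsto\Prob(Y\ge y\,|\,\theta=t)$. For the count families take $y_1=1$ and $y_2=2$. For the others take any two distinct nontrivial thresholds.

\begin{center}
\begin{tabular}{ll}
\hline
Family & $\psi'(t)$ is proportional to\\
\hline
Gaussian, variance $v$, identity link & $\exp\{-(t-y)^2/(2v)\}$\\
Poisson, log link & $\exp(yt-e^t)$\\
Negative binomial, size $v$, log link & $\sigma(t-\log v)^y\{1-\sigma(t-\log v)\}^v$\\
Gamma, shape $v$, log link & $\exp(-vt-vye^{-t})$\\
Binomial, $v\ge2$ trials, logit link & $\sigma(t)^y\{1-\sigma(t)\}^{v-y+1}$\\
Proportional odds, at least three levels & $\sigma'(t-\alpha_y)$\\
\hline
\end{tabular}
\end{center}

The characteristic functions are Gaussian or, up to a phase and a constant, products of terms $\Gamma(b\pm\ii\omega)$ with $b>0$. They decay exponentially by Stirling's formula. In each row, $\psi''/\psi'$ is strictly increasing in $y$ for every $t$. So all six families are graded.

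For $\sigma$, and in every row but the first, $\psi''/\psi'$ is a nonconstant rational function of $e^t$, and hence is not algebraic. In the first row, the link $(\psi_1+\psi_2)/2$ has $\psi''/\psi'$ equal to an affine function plus a nonconstant logistic function. This is not algebraic either.

Finally, each family is either a smoothly parametrized exponential family with open natural parameter space, or has finite support and smooth positive probabilities. Its densities $f_t$ therefore satisfy $\|f_t/f_0-1-t\dot\ell\|_{L^2(f_0)}=O(t^2)$ as $t\to0$, where the score $\dot\ell$ has finite moments of every order. This is the expansion used for (H1).

\end{document}
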